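# The rank of bivariate matrix functions applied to rank-one matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** The solution of a nonsingular Sylvester equation with a rank-one right-hand side has the largest rank that the two associated Krylov subspaces permit. We ask which other bivariate matrix functions have this property for all complex matrices with eigenvalues in given domains. For a family of perturbations of $1/(x+y)$ on the right half-plane, parametrized by a measure, we show that it suffices for the Carleson constant of the measure to be at most one. For compactly supported measures this condition is also necessary. As consequences, the property holds for the Fréchet derivatives of the principal logarithm and the principal roots on the whole slit plane. On the right half-plane, it holds for $(x+y)^{-\alpha}$ with $\alpha>0$ exactly when $\alpha\le1$, and for frequency-limited Gramians exactly when the frequency band reaches zero or infinity.

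## 1 Introduction

Consider matrices $A\in\mathbb C^{m\times m}$, $B\in\mathbb C^{n\times n}$ with eigenvalues in domains $\Omega_A,\Omega_B$, and a function $f$ analytic on $\Omega_A\times\Omega_B$. These data define a linear operator $f\{A,B\}$ on $\mathbb C^{m\times n}$, called a *bivariate matrix function* [12]. Kressner [13] proposed to approximate $f\{A,B\}(cd^T)$ from a tensor product of two Krylov subspaces, which treats linear matrix equations, Gramians and Fréchet derivatives by one method. The convergence results in [4, 11, 13] bound the number of Krylov directions needed for a given accuracy. They do not say whether some directions can be absent from the result altogether.

With $\mathcal K(A,c)=\operatorname{span}\{c,Ac,A^2c,\dots\}$, one always has
$$
\operatorname{rank} f\{A,B\}(cd^T)\le\min\{\dim\mathcal K(A,c),\ \dim\mathcal K(B,d)\}.\tag{1}
$$
We say that $f$ has the *full rank property* on $\Omega_A\times\Omega_B$ if equality holds for all $m,n$, all $A,B$ with eigenvalues in $\Omega_A,\Omega_B$, and all $c,d$.

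The property also governs the method from [13]. After $k$ and $\ell$ Arnoldi steps without breakdown, that method evaluates $f$ at two unreduced Hessenberg matrices. If their eigenvalues lie in $\Omega_A,\Omega_B$, the full rank property implies that the output has rank exactly $\min\{k,\ell\}$.

For $f(x,y)=1/(x+y)$, that is, for the Sylvester equation $AX+XB^T=cd^T$, equality in (1) is classical; see Hearon [10] and de Souza and Bhattacharyya [5]. It reflects the product formula for Cauchy determinants. Rank bounds for more general linear matrix equations are given in [21]. Without a product formula, the usual route to equality is positivity, which requires real eigenvalues or some symmetry in the data, such as $B=\bar A$ and $d=\bar c$.

In this work, we give a criterion that needs no symmetry (Theorem 3.3) and apply it to the instances discussed in [13]. Let $\mathbb H$ denote the open right half-plane and let $\mathbb S=\mathbb C\setminus(-\infty,0]$.

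1. *Kronecker sums.* For $\alpha>0$, the function $(x+y)^{-\alpha}$ has the full rank property on $\mathbb H\times\mathbb H$ if and only if $\alpha\le1$. The failure for $\alpha=2$ is known in another form: Nikolov and Zwonek [17] showed that the Bergman kernel of the symmetrized polydisc has zeros in dimensions three and higher.

2. *Fréchet derivatives.* For every complex matrix $A$ with eigenvalues in $\mathbb S$,
$$
\operatorname{rank} D\log\{A\}(cd^T)=\min\{\dim\mathcal K(A,c),\ \dim\mathcal K(A^T,d)\}.
$$
The same holds for $z^\alpha$ with real $\alpha$, $0<|\alpha|<1$, and for $h(\sqrt z)$ with any nonconstant operator monotone function $h$ on $(0,\infty)$.

3. *Frequency-limited Gramians.* The function belonging to the frequency band $\omega_1\le|\omega|\le\omega_2$ has the full rank property on $\mathbb H\times\mathbb H$ if and only if $\omega_1=0$ or $\omega_2=\infty$.

The second item has a scalar counterpart: a complex rational function of degree $N$ agrees with the principal logarithm at no more than $2N+1$ points of $\mathbb S$. For point sets that are real or symmetric about the real axis, this follows from the positivity arguments of Löwner [15] and of Gonchar and López Lagomasino [8]. These arguments also cover the second item for real $A,c,d$. For nonsymmetric points, the closest results known to us are asymptotic in $N$ and restrict the distribution of the points [2]. The statement for all degrees and all points appears to be new.

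The algebraic part of our argument has a counterpart in soliton theory. Equation (4) below is of the type used in the dressing method of Zakharov and Manakov [22], and the change of measure in Lemma 3.2 is a discrete shift in the sense of Miwa [16]. Our criterion rests on the observation that, on a half-plane, every such shift decreases the modulus of the measure.

## 2 Preliminaries

We use the definition [12]
$$
f\{A,B\}(C)=-\frac1{4\pi^2}\oint_{\Gamma_A}\oint_{\Gamma_B}f(x,y)(xI-A)^{-1}C(yI-B^T)^{-1}\,\mathrm dy\,\mathrm dx,\tag{2}
$$
where $\Gamma_A,\Gamma_B$ consist of small circles around the eigenvalues of $A,B$. For $\mathbf x\in\Omega_A^N$ and $\mathbf y\in\Omega_B^N$, set
$$
D_N(\mathbf x,\mathbf y)=\det\big(f[x_1,\dots,x_i;\,y_1,\dots,y_j]\big)_{i,j=1}^N,
$$
where divided differences are taken in both variables. The function $D_N$ is analytic. For distinct nodes,
$$
D_N(\mathbf x,\mathbf y)=\frac{\det\big(f(x_i,y_j)\big)_{i,j=1}^N}{\prod_{i<j}(x_j-x_i)(y_j-y_i)}.\tag{3}
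$$
Zeros and interpolation nodes are always counted with multiplicity.

**Lemma 2.1.** *The function $f$ has the full rank property on $\Omega_A\times\Omega_B$ if and only if, for every $N$, the function $D_N$ has no zero in $\Omega_A^N\times\Omega_B^N$.*

*Proof.* Let $k=\dim\mathcal K(A,c)$ and let $x_1,\dots,x_k$ be the roots of the minimal polynomial of $c$ with respect to $A$. The vectors $c_i=\prod_{l<i}(A-x_lI)c$, $i=1,\dots,k$, form a basis of $\mathcal K(A,c)$, and
$$
(xI-A)^{-1}c=\sum_{i=1}^k\frac{c_i}{(x-x_1)\cdots(x-x_i)}.
$$
Define $\ell$, $y_j$, $d_j$ in the same way from $B,d$. Then (2) gives
$$
f\{A,B\}(cd^T)=\sum_{i=1}^k\sum_{j=1}^\ell f[x_1,\dots,x_i;\,y_1,\dots,y_j]\,c_id_j^T .
$$
This proves (1), with equality if the leading minor $D_{\min\{k,\ell\}}$ of the coefficient matrix is nonzero. Conversely, companion matrices realize any prescribed nodes with $k=\ell=N$, and then a zero of $D_N$ makes (1) strict. ∎

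**Lemma 2.2.**

(a) *Let $f$ have the full rank property on $\Omega_A\times\Omega_B$. Let $\phi,\psi$ be injective analytic maps from two domains into $\Omega_A,\Omega_B$, and let $a,b$ be analytic and zero-free on these domains. Then $a(x)b(y)f(\phi(x),\psi(y))$ has the full rank property on their product.*

(b) *A locally uniform limit of functions with the full rank property has this property, provided that none of its determinants $D_N$ vanishes identically.*

*Proof.* By (3) and continuity, the new determinant in (a) is the old one at the transformed nodes, multiplied by $\prod_ia(x_i)b(y_i)\prod_{i<j}\phi[x_i,x_j]\psi[y_i,y_j]\ne0$. Part (b) is Hurwitz's theorem applied to $D_N$. ∎

For a univariate analytic function $g$, write $g^{[1]}(x,y)=g[x,y]$. Let $\Pi_N$ denote the polynomials of degree at most $N$. The next lemma is the familiar link between Loewner matrices and rational interpolation [1].

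**Lemma 2.3.** *For $f=g^{[1]}$, we have $D_N(\mathbf x,\mathbf y)=0$ if and only if there are $p,q\in\Pi_{N-1}$, $q\neq0$, such that $qg-p$ vanishes at the $2N$ nodes $\mathbf x,\mathbf y$.*

*Proof.* The polynomials $q_i(z)=\prod_{l>i}(z-x_l)$ form a basis of $\Pi_{N-1}$. Entry $(i,j)$ of the matrix defining $D_N$ is
$$
g[x_1,\dots,x_i,y_1,\dots,y_j]=(q_ig)[x_1,\dots,x_N,y_1,\dots,y_j].
$$
Hence the rows are dependent if and only if, for some nonzero $q\in\Pi_{N-1}$, the last $N$ Newton coefficients of $qg$ vanish. This means that the interpolation polynomial of $qg$ at the $2N$ nodes lies in $\Pi_{N-1}$. ∎

Finally, let $\mathcal H$ be the Hardy space of $\mathbb H$ [6], with inner product
$$
\langle u,v\rangle=\frac1{2\pi}\int_{\mathbb R}u(\mathrm i\omega)\overline{v(\mathrm i\omega)}\,\mathrm d\omega .
$$
The Laplace transform maps $L^2(0,\infty)$ unitarily onto $\mathcal H$. For $y\in\mathbb H$, the function $\kappa_y(x)=1/(x+y)$ satisfies $\langle u,\kappa_y\rangle=u(\bar y)$.

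## 3 A criterion for full rank

Let $\mu$ be a locally finite positive Borel measure on $\mathbb H$, and let $\mathrm d\sigma=\chi\,\mathrm d\mu$ with a measurable function $\chi$ of modulus one. The *Carleson constant* of $\sigma$ is
$$
\gamma(\sigma)=\sup\Big\{\int|u|^2\,\mathrm d\mu:\ u\in\mathcal H,\ \|u\|=1\Big\}.
$$
If it is finite, the embedding $J:\mathcal H\to L^2(\mu)$ is bounded and we set $T_\sigma=J^*\chi J$. Thus $\langle T_\sigma u,v\rangle=\int u\bar v\,\mathrm d\sigma$.

The constant $\gamma(\sigma)$ is also the norm of $JJ^*$, the integral operator on $L^2(\mu)$ with kernel $1/(x+\bar w)$. If $\mu$ is carried by $(0,\infty)$, Schur's test therefore gives $\gamma(\sigma)\le1$ whenever some positive function $\rho$ satisfies
$$
\int\frac{\rho(w)}{x+w}\,\mathrm d\mu(w)\le\rho(x),\qquad x>0 .
$$

**Assumption 3.1.** *The constant $\gamma(\sigma)$ is finite and $I+T_\sigma$ is invertible.*

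This holds, for example, if $\gamma(\sigma)<1$, or if $\sigma\ge0$ and $\gamma(\sigma)<\infty$. Under this assumption we define $f_\sigma(\cdot,y)=(I+T_\sigma)^{-1}\kappa_y$. In other words, $f_\sigma(\cdot,y)$ is the unique solution in $\mathcal H$ of
$$
f_\sigma(x,y)+\int\frac{f_\sigma(w,y)}{x+\bar w}\,\mathrm d\sigma(w)=\frac1{x+y}.\tag{4}
$$
The function $f_\sigma$ is analytic on $\mathbb H\times\mathbb H$, and $\sigma=0$ gives the Sylvester equation.

With nodes $\mathbf x,\mathbf y\in\mathbb H^N$ we associate the function
$$
\beta(w)=\prod_{j=1}^N\frac{(w-x_j)(\bar w-y_j)}{(\bar w+x_j)(w+y_j)}.\tag{5}
$$
It satisfies $\beta=1$ on the imaginary axis and $|\beta|<1$ on $\mathbb H$. The set $\mathcal B$ of all these functions, for all $N\geq1$, is closed under multiplication.

**Lemma 3.2.** *Under Assumption 3.1, the determinant $D_N(\mathbf x,\mathbf y)$ of $f_\sigma$ vanishes if and only if $I+J^*\beta\chi J$ is not injective.*

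*Proof.* Set
$$
r(w)=\prod_{j=1}^N\frac{w-x_j}{w+y_j},\qquad s(w)=\prod_{j=1}^N\frac{w-\bar y_j}{w+\bar x_j},
$$
so that $r\bar s=\beta$. The subspaces $r\mathcal H$ and $s\mathcal H$ consist of the functions in $\mathcal H$ that vanish at $\mathbf x$ and at $\bar{\mathbf y}$, respectively. The divided differences of $y\mapsto\kappa_y$ at $y_1,\dots,y_j$, for $j=1,\dots,N$, form a basis of $(s\mathcal H)^\perp$. Applying $(I+T_\sigma)^{-1}$ to them gives the functions $f_\sigma[\,\cdot\,;y_1,\dots,y_j]$.

Now $D_N=0$ means that a nontrivial combination of these functions vanishes at $\mathbf x$, and so equals $ru$ for some nonzero $u\in\mathcal H$. Equivalently, there is $u\ne0$ such that $(I+T_\sigma)(ru)$ is orthogonal to $s\mathcal H$. Because $r\bar s=1$ on the imaginary axis,
$$
\langle(I+T_\sigma)(ru),sv\rangle=\langle u,v\rangle+\int u\bar v\,\beta\,\mathrm d\sigma=\langle(I+J^*\beta\chi J)u,v\rangle
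$$
for all $v\in\mathcal H$. The claim follows. ∎

**Theorem 3.3.** *Suppose that Assumption 3.1 holds.*

(a) *If $\gamma(\sigma)\le1$, then $f_\sigma$ has the full rank property on $\mathbb H\times\mathbb H$.*

(b) *If $J$ is compact, in particular if $\mu$ has compact support in $\mathbb H$, then the condition $\gamma(\sigma)\le1$ is also necessary.*

*Proof.* *(a).* Suppose that $u+J^*\beta\chi Ju=0$ for some $\beta\in\mathcal B$ and $u\ne0$. Taking the inner product with $u$ and using $|\beta|<1$ gives
$$
0<\|u\|^2\le\int|u|^2|\beta|\,\mathrm d\mu<\int|u|^2\,\mathrm d\mu\le\|u\|^2,
$$
a contradiction. Lemmas 3.2 and 2.1 give the result.

*(b).* Suppose that $f_\sigma$ has the full rank property and $\gamma(\sigma)>1$. By Lemma 3.2 and the Fredholm alternative, $I+J^*\beta\chi J$ is invertible for every $\beta\in\mathcal B$. We will use that, by compactness of $J$, we have $\|\psi_\nu J\|\to0$ whenever uniformly bounded functions $\psi_\nu$ tend to zero $\mu$-almost everywhere.

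Let $\beta_z$ be the function (5) with all $2N$ nodes equal to $z\in\mathbb H$. The compact operator $S(z)=J^*\beta_zJ$ depends analytically on $z$. For real $z$ it is positive semidefinite, because
$$
\beta_z(w)=\Big|\frac{w-z}{w+z}\Big|^{2N}.
$$
Fix $N$ so large that $\|S(1)\|<1$. As $z\to0^+$, we have $\|S(z)\|\to\gamma(\sigma)>1$. Hence $\|S(z_0)\|=1$ for some $z_0\in(0,1)$, and $I-S(z_0)$ is singular. Since $I-S(1)$ is invertible, the analytic Fredholm theorem [19, Thm. VI.14] shows that the points where $I-S(z)$ is singular are isolated. Choose a small circle $\Gamma\subset\mathbb H$ around $z_0$ that avoids them.

By Lemma A.1 in the appendix, there are $\beta^{(\nu)}\in\mathcal B$ with $\beta^{(\nu)}\to-\bar\chi$ almost everywhere. The operators
$$
M_\nu(z)=I+J^*\beta_z\beta^{(\nu)}\chi J
$$
are analytic in $z$ and invertible for all $z\in\mathbb H$. They converge to $I-S(z)$ uniformly in $z$, the difference being at most $\|J\|\,\|(1+\beta^{(\nu)}\chi)J\|$ in norm. Thus $\|M_\nu(z)^{-1}\|$ is bounded on $\Gamma$, uniformly for large $\nu$. By the maximum principle, the same bound holds at $z_0$. This forces $I-S(z_0)$ to be invertible, a contradiction. ∎

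**Example 3.4.** Let $\sigma$ consist of finitely many nonzero complex masses $\sigma_j$ at distinct points $w_j\in\mathbb H$. Assumption 3.1 says that the matrix $M$ with entries $\delta_{ij}/\sigma_i+1/(w_i+\bar w_j)$ is invertible, and (4) gives
$$
f_\sigma(x,y)=\frac1{x+y}-\sum_{i,j}\frac{(M^{-1})_{ij}}{(x+\bar w_i)(y+w_j)}.
$$
This rational function has the full rank property on $\mathbb H\times\mathbb H$ if and only if the largest eigenvalue of the Hermitian matrix $\big(\sqrt{|\sigma_i\sigma_j|}/(w_i+\bar w_j)\big)_{i,j}$ is at most one. One eigenvalue thus decides the question for matrices $A,B$ of all sizes.

## 4 Application to functions of Kronecker sums

A *Bernstein function* [20] is a function of the form
$$
\phi(t)=a+bt+\int_{(0,\infty)}(1-e^{-rt})\,\mathrm d\lambda(r),
$$
with $a,b\ge0$ and a positive measure $\lambda$ such that $\int\min\{1,r\}\,\mathrm d\lambda(r)<\infty$. The next result concerns the time-weighted Gramian $\int_0^\infty e^{-tA}cd^Te^{-tB^T}\phi(t)^{-1}\,\mathrm dt$.

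**Corollary 4.1.** *Let $\phi$ be a nonzero Bernstein function with $\int_0^1\phi(t)^{-1}\mathrm dt<\infty$. Then*
$$
f(x,y)=\int_0^\infty\frac{e^{-t(x+y)}}{\phi(t)}\,\mathrm dt
$$
*has the full rank property on $\mathbb H\times\mathbb H$.*

*Proof.* First let $\phi(t)=1-\int e^{-rt}\,\mathrm d\nu(r)$ for a positive measure $\nu$ on $(0,\infty)$ of mass less than one. In the coordinates $w=r/2+\mathrm i\omega$, set $\mathrm d\sigma=-\frac1{2\pi}\mathrm d\nu(r)\,\mathrm d\omega$. By Plancherel's theorem on vertical lines, $T_\sigma$ corresponds under the Laplace transform to multiplication by $\phi-1$, and $\gamma(\sigma)<1$. Since $\kappa_y$ is the Laplace transform of $e^{-ty}$, we have $f=f_\sigma$. Theorem 3.3(a) applies.

For general $\phi$, the functions
$$
\phi_\varepsilon(t)=\varepsilon+a+b\,\frac{1-e^{-\varepsilon t}}\varepsilon+\int_{(\varepsilon,\infty)}(1-e^{-rt})\,\mathrm d\lambda(r)
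$$
are positive multiples of functions of the first type, and $\phi_\varepsilon\to\phi$ pointwise as $\varepsilon\to0$. On $(0,1]$ we have
$$
\phi(t)-\phi_\varepsilon(t)\le t\Big(b\varepsilon+\int_{(0,\varepsilon]}r\,\mathrm d\lambda(r)\Big),\qquad\phi(t)\ge t\phi(1),
$$
the latter by concavity. As $\phi_\varepsilon$ is nondecreasing, it follows that $\phi_\varepsilon(t)\ge\frac12\phi(\min\{t,1\})$ for small $\varepsilon$. By dominated convergence, the associated bivariate functions tend to $f$ locally uniformly.

For distinct positive $x_i$, the matrix $(f(x_i,x_j))$ is a Gram matrix of linearly independent exponentials. Hence $D_N\not\equiv0$, and Lemma 2.2(b) completes the proof. ∎

**Theorem 4.2.** *Let $\alpha>0$. Then $(x+y)^{-\alpha}$ has the full rank property on $\mathbb H\times\mathbb H$ if and only if $\alpha\le1$. For $\alpha>1$, inequality (1) is strict for some real $A,B,c,d$.*

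*Proof.* For $\alpha\le1$, apply Corollary 4.1 to the Bernstein function $\phi(t)=\Gamma(\alpha)t^{1-\alpha}$.

Let $\alpha>1$. The substitution $x=\frac{1-\xi}{1+\xi}$, $y=\frac{1-\eta}{1+\eta}$ gives $x+y=\frac{2(1-\xi\eta)}{(1+\xi)(1+\eta)}$. As in Lemma 2.2(a), it suffices to consider
$$
(1-\xi\eta)^{-\alpha}=\sum_{l\ge0}a_l(\xi\eta)^l,\qquad|\xi|,|\eta|<1 .
$$
Here $a_0=1$, $a_l>0$ and $a_l\sim l^{\alpha-1}/\Gamma(\alpha)$. Thus $a_N\to\infty$, and $a_{lN}\le Cl^{\alpha-1}a_N$ for all $l,N\ge1$ with a constant $C$. The series $G_N(t)=\sum_{l\ge0}a_{lN}t^l$ therefore satisfies
$$
G_N(0)=1,\qquad G_N(-2/a_N)=-1+\mathcal O(1/a_N).
$$
For large $N$, there is $\tau\in(0,1)$ with $G_N(-\tau^2)=0$.

Let $\xi_i$ be the $N$th roots of $-\tau$, and let $\eta_j$ be the $N$th roots of $\tau$. Every row of $\big((1-\xi_i\eta_j)^{-\alpha}\big)$ has sum $NG_N(-\tau^2)=0$, so this matrix is singular. Both sets of nodes are closed under conjugation. Hence the companion matrices in the proof of Lemma 2.1 are real. ∎

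## 5 Application to Fréchet derivatives

The Fréchet derivative of a univariate matrix function $g$ is $Dg\{A\}=g^{[1]}\{A,A^T\}$ [12, Thm. 5.1]. Since $x\mapsto x^2$ maps $\mathbb H$ conformally onto $\mathbb S$, we can use Theorem 3.3 whenever $g^{[1]}(x^2,y^2)$ equals some $f_\sigma$ up to zero-free factors $a(x)b(y)$. All branches below are principal.

**Theorem 5.1.** *The function $g^{[1]}$ has the full rank property on $\mathbb S\times\mathbb S$ in each of the following cases:*

(a) *$g(z)=\log z$;*

(b) *$g(z)=z^\alpha$, where $\alpha\in\mathbb C\setminus\{0\}$, $|\operatorname{Re}\alpha|<1$ and $|\cos\pi\alpha|\le1$;*

(c) *$g(z)=h(\sqrt z)$, where $h$ is nonconstant and operator monotone on $(0,\infty)$.*

*For $g(z)=z^\alpha$ with real $\alpha$, the property holds if and only if $0<|\alpha|<1$.*

*Proof.* *(a) and (b).* We treat the logarithm as the case $\alpha=0$. Let
$$
\mathrm d\sigma(w)=\frac{\cos\pi\alpha}\pi\,\mathrm dw\quad\text{on }(0,\infty).
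$$
Schur's test with $\rho(w)=w^{-1/2}$ shows that $\mathrm dw/\pi$ has Carleson constant at most one; this is Hilbert's inequality. Hence $\gamma(\sigma)\le1$ and $T_\sigma=\cos(\pi\alpha)P$ with $0\le P\le I$. Since $|\cos\pi\alpha|\le1$ and $\cos\pi\alpha\ne-1$, Assumption 3.1 holds.

To compute $f_\sigma$, fix $y>0$ and set $x=ye^t$ and $v(t)=\sqrt{xy}\,f_\sigma(x,y)$. Then $v\in L^2(\mathbb R)$, and (4) becomes the convolution equation
$$
v+\frac{\cos\pi\alpha}\pi\,v_0*v=v_0,\qquad v_0(t)=\frac1{2\cosh(t/2)}.
$$
We use the Fourier integral [9, §3.981]
$$
\int_{\mathbb R}\frac{\sinh\alpha t}{\sin(\pi\alpha)\sinh t}\,e^{-\mathrm i\xi t}\,\mathrm dt=\frac\pi{\cosh\pi\xi+\cos\pi\alpha},\qquad|\operatorname{Re}\alpha|<1,\tag{6}
$$
where $\sinh(\alpha t)/\sin(\pi\alpha)$ means $t/\pi$ for $\alpha=0$. Taking the parameter in (6) equal to $1/2$ gives $\hat v_0(\xi)=\pi/\cosh\pi\xi$. The convolution equation then shows that $\hat v$ is the right-hand side of (6). Consequently,
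$$
f_\sigma(x,y)=\frac{x^{1/2-\alpha}y^{1/2-\alpha}}{\sin\pi\alpha}\cdot\frac{x^{2\alpha}-y^{2\alpha}}{x^2-y^2}\quad(\alpha\ne0),
$$
$$
f_\sigma(x,y)=\frac{x^{1/2}y^{1/2}}\pi\cdot\frac{\log x^2-\log y^2}{x^2-y^2}\quad(\alpha=0).
$$
These identities extend from positive $x,y$ to $\mathbb H\times\mathbb H$ by analyticity. Theorem 3.3(a) and Lemma 2.2(a) give the result.

*(c).* We need to treat $F(x,y)=g^{[1]}(x^2,y^2)=h^{[1]}(x,y)/(x+y)$ on $\mathbb H\times\mathbb H$. By Löwner's theorem [15, 20],
$$
h^{[1]}(x,y)=b+\int_{[0,\infty)}\frac{\mathrm d\lambda(t)}{(x+t)(y+t)}
$$
with $b\ge0$ and a positive measure $\lambda$, not both zero. For distinct positive $x_i$, the matrix $(F(x_i,x_j))$ is the Hadamard product of a positive definite Cauchy matrix and a positive semidefinite matrix with positive diagonal. It is therefore positive definite, so $D_N\not\equiv0$.

The function $h^{[1]}$ is a locally uniform limit of finite sums $\sum_i\lambda_i/((x+t_i)(y+t_i))$; the constant $b$ arises from a term with $t_i\to\infty$. By Lemma 2.2(b) and scaling, we may thus assume that
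$$
h(x)=-\sum_{i=1}^L\frac{\lambda_i}{x+t_i},\qquad0<t_1<\dots<t_L,\quad\lambda_i>0,\quad\sum_i\lambda_i=1 .
$$
The function $h^{[1]}(x,-x)=\sum_i\lambda_i/(t_i^2-x^2)$ has a zero $s_j$ in each interval $(t_j,t_{j+1})$. Comparing zeros, poles and leading coefficients gives
$$
h^{[1]}(x,-x)=\frac1{U(x)U(-x)},\qquad U(x)=\frac{\prod_{i=1}^L(x+t_i)}{\prod_{j=1}^{L-1}(x+s_j)}.\tag{7}
$$
By interlacing, the residue of $U$ at $-s_j$ is a negative number, which we denote by $-r_j$. Moreover, $h(s_j)=h(-s_j)$.

Fix $y>0$ different from all $s_j$ and $t_i$, and put $u(x)=U(x)U(y)F(x,y)$. This rational function vanishes at infinity. Its only possible poles are simple ones at $-y$ and at the points $-s_j$. By (7), the residue at $-y$ is $1$. Since $F(x,y)=(h(x)-h(y))/(x^2-y^2)$ takes the same value at $x=\pm s_j$, the residue at $-s_j$ is $-r_ju(s_j)/U(s_j)$. The partial fraction expansion of $u$ is therefore equation (4) for the positive measure
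$$
\sigma=\sum_{j=1}^{L-1}\frac{r_j}{U(s_j)}\,\delta_{s_j}.
$$
Hence $f_\sigma(x,y)=U(x)U(y)F(x,y)$. The positive function $\rho(x)=U(x)/x$ satisfies
$$
\rho(x)=1+\frac{U(0)}x+\sum_j\frac{r_j}{s_j(x+s_j)}>\int\frac{\rho(w)}{x+w}\,\mathrm d\sigma(w),\qquad x>0 .
$$
Schur's test gives $\gamma(\sigma)\le1$. As $U$ has no zero or pole in $\mathbb H$, part (c) follows.

Finally, let $\alpha$ be real. If $|\alpha|>1$, then $z^\alpha$ is not injective on $\mathbb S$, so $D_1$ has a zero. If $\alpha\in\{0,\pm1\}$, then $D_2\equiv0$. ∎

Operator monotonicity of $g$ alone is not sufficient, even when $g$ is not rational. The function $z-1/z+\log z$ is operator monotone, but its derivative vanishes at $e^{2\pi\mathrm i/3}$.

The next corollary also covers the rank-one updates of matrix functions studied in [3].

**Corollary 5.2.** *Let $g$ be one of the functions in Theorem 5.1(a)–(c).*

(a) *If the eigenvalues of $A$ lie in $\mathbb S$, then $Dg\{A\}(cd^T)$ has rank $\min\{\dim\mathcal K(A,c),\dim\mathcal K(A^T,d)\}$. If those of $A+cd^T$ also lie in $\mathbb S$, then $g(A+cd^T)-g(A)$ has the same rank.*

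(b) *For $p,q\in\Pi_N$, not both zero, $qg-p$ has at most $2N+1$ zeros in $\mathbb S$. For any $2N+1$ nodes in $\mathbb S$, there is a rational function of type $(N,N)$ that interpolates $g$ at these nodes and nowhere else in $\mathbb S$.*

*Proof.* *(a).* The first claim is immediate. For the second, the resolvent identity and the contour formula in the proof of [13, Lemma 5.1] give
$$
g(A+cd^T)-g(A)=g^{[1]}\{A+cd^T,A^T\}(cd^T).
$$
It remains to note that $\mathcal K(A+cd^T,c)=\mathcal K(A,c)$.

*(b).* The bound is trivial for $q=0$ and otherwise follows from Lemma 2.3. Given $2N+1$ nodes, a dimension count yields a nonzero pair $p,q\in\Pi_N$ such that $qg-p$ vanishes at them. If $q$ vanished at a node, so would $p$. Cancelling this factor would give a nonzero pair in $\Pi_{N-1}$ with $2N$ zeros, which is impossible. Hence $p/q$ is the required interpolant. ∎

**Example 5.3.** Let $L\ge2$ and let the eigenvalues of $A$ and $B$ lie in the sector $|\arg z|<\pi/L$. The matrix equation
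$$
\sum_{j=0}^{L-1}A^jX(B^T)^{L-1-j}=cd^T
$$
corresponds to $f(x,y)=g^{[1]}(x^L,y^L)$ with $g(z)=z^{1/L}$. Its solution therefore attains the bound (1). For $L=3$, it follows that
$$
\det\Big(\frac1{x_i^2+x_iy_j+y_j^2}\Big)_{i,j=1}^N\ne0
$$
for distinct $x_i$ and distinct $y_j$ in the sector $|\arg z|<\pi/3$. This is the Izergin–Korepin determinant of the six-vertex model at the parameter used to count alternating sign matrices [14].

## 6 Application to frequency-limited Gramians

Let $0\le\omega_1<\omega_2\le\infty$ and $W=\{\omega\in\mathbb R:\omega_1\le|\omega|\le\omega_2\}$. With signs chosen so that the eigenvalues lie in $\mathbb H$, frequency-limited Gramians [7, 13] correspond to
$$
f(x,y)=\frac1{2\pi}\int_W\frac{\mathrm d\omega}{(x-\mathrm i\omega)(y+\mathrm i\omega)}.\tag{8}
$$

**Corollary 6.1.** *The function (8) has the full rank property on $\mathbb H\times\mathbb H$ if and only if $\omega_1=0$ or $\omega_2=\infty$.*

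*Proof.* If both conditions hold, then $f=1/(x+y)$. Suppose that exactly one holds, and let $\omega_*$ be the other endpoint. Substitute $\omega=\omega_*\frac{t-1}{t+1}$ if $\omega_1=0$, and $\omega=\omega_*\frac{t+1}{t-1}$ if $\omega_2=\infty$. Using $\log^{[1]}(\xi,\eta)=\int_0^\infty\frac{\mathrm dt}{(t+\xi)(t+\eta)}$, we obtain
$$
f(x,y)=\frac{\omega_*\log^{[1]}(\phi(x),\phi(-y))}{\pi(x-\mathrm i\omega_*)(y+\mathrm i\omega_*)},\qquad\phi(z)=\pm\frac{z+\mathrm i\omega_*}{z-\mathrm i\omega_*},
$$
with the plus sign in the first case. The map $\phi$ takes no real values on $\pm\mathbb H$, so Theorem 5.1(a) and Lemma 2.2(a) apply.

Now let $0<\omega_1<\omega_2<\infty$, scaled so that $\omega_1\omega_2=1$. Then $f(x,y)=g^{[1]}(x,-y)$ with
$$
g(z)=\frac1\pi\int_{\omega_1}^{\omega_2}\frac{z\,\mathrm d\omega}{z^2+\omega^2}.
$$
This function is analytic on the domain $\mathbb C\setminus\mathrm iW$. It jumps across $\mathrm iW$ and so is not rational. The substitution $\omega\mapsto1/\omega$ shows that $g(1/z)=g(z)$.

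Fix a nonzero $z_0\in\mathrm i\mathbb R\setminus\mathrm iW$. For $z_1,z_2\in\mathbb H$ and $z_3,z_4\in-\mathbb H$, let $\Delta(z_1,\dots,z_4)$ be the determinant $D_3$ of $g^{[1]}$ at the nodes $(z_1,z_2,z_0)$ and $(z_3,z_4,1/z_0)$. If $f$ had the full rank property, then $\Delta$ would be a locally uniform limit of zero-free functions. By Hurwitz's theorem it would be zero-free or identically zero. We show that it is neither.

Take distinct $z_1,\dots,z_4$ at which $g\ne g(z_0)$. In Lemma 2.3, applied to $g-g(z_0)$, the polynomial $p$ must vanish at $z_0$ and $1/z_0$. It cannot be zero, since $q$ would then have four zeros. Hence $\Delta=0$ if and only if
$$
G(z)=\frac{(z-z_0)(z-1/z_0)}{g(z)-g(z_0)}
$$
agrees with a polynomial in $\Pi_2$ at $z_1,\dots,z_4$. As $g$ is not rational, $\Delta\not\equiv0$. On the other hand, $G(z)/z$ is invariant under $z\mapsto1/z$. For $z_2=1/z_1$ and $z_4=1/z_3$, it therefore agrees at all four points with some function $a+b(z+1/z)$, and so $\Delta=0$. ∎

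For comparison, time-limited Gramians correspond to $f(x,y)=\int_{t_s}^{t_e}e^{-t(x+y)}\,\mathrm dt$ and can be handled by classical means. Let $T=t_e-t_s$ be finite and positive. Up to zero-free factors $a(x)b(y)$, the function $f$ equals $\exp^{[1]}(-Tx,Ty)$. By [18, Part III, Problem 206.2], a nonzero function $q(z)e^z-p(z)$ with $p,q\in\Pi_N$ has at most $2N+1+\delta/(2\pi)$ zeros in a closed horizontal strip of width $\delta$. Lemma 2.3 then gives the full rank property on the strips $|\operatorname{Im}x|,|\operatorname{Im}y|<\pi/T$.

## 7 Outlook

We have proved the converse in Theorem 3.3 only for compact embeddings. Removing this restriction would show that the condition $|\cos\pi\alpha|\le1$ in Theorem 5.1(b) is also necessary for nonreal $\alpha$. A further problem is to describe all functions $g$ for which $g^{[1]}$ has the full rank property on the slit plane; this would be a complex analogue of Löwner's theorem. Finally, our results concern exact rank. For $\gamma(\sigma)<1$, the inverses of the operators in Lemma 3.2 have norm at most $1/(1-\gamma(\sigma))$ for all nodes, which may be a starting point for lower bounds on singular values.

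## A Approximation of unimodular functions

**Lemma A.1.** *Let $\mu$ be a locally finite positive Borel measure on $\mathbb H$. Every measurable function of modulus one is the $\mu$-almost everywhere limit of a sequence in $\mathcal B$.*

*Proof.* Replacing $\mu$ by an equivalent measure, we may assume that it is finite. Let $\overline{\mathcal B}$ be the closure of $\mathcal B$ under convergence in measure. It is closed under multiplication. Hence
$$
V=\{\theta:\mathbb H\to\mathbb R\text{ measurable}:\ e^{\mathrm it\theta}\in\overline{\mathcal B}\text{ for all }t\in\mathbb R\}
$$
is closed under real linear combinations and under convergence in measure. It suffices to show that $V$ contains every real measurable function, because convergence in measure implies almost everywhere convergence of a subsequence.

For real $a,b$, take $N=1$ in (5) and let $x_1\to\mathrm ia$, $y_1\to-\mathrm ib$. This shows that
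$$
\exp\big(2\mathrm i\,[\arg(w-\mathrm ia)-\arg(w-\mathrm ib)]\big)\in\overline{\mathcal B}.
$$
Choose $b=a+t/(2L)$, raise to the $L$th power, and let $L\to\infty$. The limit is $\exp\big(\mathrm it\operatorname{Re}\frac1{w-\mathrm ia}\big)$. Thus $V$ contains the Poisson kernels $\operatorname{Re}\frac1{w-\mathrm ia}$.

If $p$ is a polynomial, then $\operatorname{Re}p\big(\frac1{w+1}\big)$ is the Poisson integral of its bounded continuous boundary values. Truncating the integral and passing to Riemann sums shows that this function belongs to $V$.

Now let $\theta$ be continuous with compact support, and let $\varepsilon>0$. There are finitely many disjoint closed squares in $\mathbb H$ whose union $E$ satisfies $\mu(\mathbb H\setminus E)<\varepsilon$, and on each of which $\theta$ varies by less than $\varepsilon$. To obtain them, take a fine grid whose lines have measure zero, select finitely many cells, and shrink them slightly. The complement of $E$ is connected. By Runge's theorem, any function that is constant on each square is a uniform limit on $E$ of polynomials in $1/(w+1)$. Hence some element of $V$ differs from $\theta$ by less than $2\varepsilon$ on $E$. Since $\varepsilon$ was arbitrary, $\theta\in V$.

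Continuous functions with compact support are dense with respect to convergence in measure, which completes the proof. ∎
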